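# The Information Loss of t-Closeness over Multiple Numerical Sensitive Attributes in Random Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sanitization by $t$-closeness replaces the quasi identifier of each row by an interval that covers its equivalence class. When each of $d$ sensitive attributes has its own privacy budget $t_j$, how do the budgets combine in the widths of these intervals? We study this question for random tables with one ordered quasi identifier and continuous sensitive attributes, all mutually independent. Let $T=(\sum_j t_j^{-2})^{1/2}$ and $U=\max_j 1/t_j$. Suppose that $T$ is large, that $d\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and that there are at least $T^3$ rows. We show that the least root-mean-square width, measured in rows, is $\Theta(T\log T)$. The least mean width obeys a different law: it has order $U\log T+T\sqrt{\log T}$, up to a factor $O((\log\log T)^2)$ on the second term. The upper bounds are attained in randomized polynomial time and do not grow with the table. In contrast, for fixed small budgets, the fragmentation method gives widths at least proportional to the square root of the number of rows.

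**Keywords.** Data Privacy, t-Closeness, Information Loss, Random Matching, Riesz Products

## 1 Introduction

An organization that releases records for mining must balance the privacy of individuals against the accuracy of the release. A common approach groups the rows into equivalence classes, and generalizes a quasi identifier, such as Age, to a range that covers the whole class. The $t$-closeness principle of Li et al. [10] asks that a sensitive attribute be distributed in each class almost as it is in the table.

Bagai, Weber and Thammanna Gowda [2] treat several numerical sensitive attributes, each with its own budget. They cut the space of sensitive values into boxes, called fragments, and require each class to hold every fragment in the same proportion as the table. The remaining freedom is used to keep the quasi identifiers within a class close together. They give no bound on the resulting information loss.

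We ask how much information has to be lost, and how the separate budgets combine in that loss. A grid of fragments suggests the product of the numbers $1/t_j$. Their sum and their maximum are also plausible guesses.

For the worst table the question is uninteresting. If a sensitive attribute increases with the quasi identifier, and its budget is small, then every class spans a constant fraction of the table. We therefore study tables in which the quasi identifier is independent of the sensitive values. There, chance fluctuations are the only obstacle to narrow classes.

### 1.1 Related Work

Liang and Yuan [11] showed that optimal $t$-close generalization is NP-hard. Cao et al. [5] construct classes for one sensitive attribute. For one attribute with distinct values, Soria-Comas et al. [14] showed that the necessary class size is of order $1/t$. Methods for several attributes appear in [2, 17, 18]. We know of no earlier asymptotic bounds on the optimal information loss of a random table. Class size alone does not determine this loss, even for one attribute.

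The closest mathematical work concerns $n$ random points in the unit square. Ajtai, Komlós and Tusnády [1] showed that an optimal matching moves such points by $\Theta(\sqrt{\log n/n})$ on average. Shor [13] showed that this rate can be achieved with a uniform bound on the displacement in one coordinate; see also Talagrand [16]. Kanoria [8] studies the corresponding logarithm in dynamic matching on a line.

After rescaling, these theorems suggest our rate for $d=1$, and we claim no novelty for that planar rate. They do not suffice here, because closeness must hold in every class rather than on average, and one grouping of the rows must serve $d$ planar projections at once.

We borrow several techniques. Our test functions follow the stopping construction behind the lower bound of [1]. Riesz products with imaginary coefficients go back to Salem and Zygmund [12], and were used in discrepancy theory by Halász [7]. Our sampling argument is of the kind used to embed subspaces of $L^1$ [15]. For rounding we combine a theorem of Bansal [3] with the block argument that bounds the root-mean-square discrepancy of permutations, as discussed by Franks [6].

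### 1.2 Our Contribution and Paper Organization

Consider a random table with $N$ rows, one ordered quasi identifier, and $d$ continuous sensitive attributes, all independent. Let $\mathrm{OPT}_1$ and $\mathrm{OPT}_2$ be the least mean and root-mean-square widths of the generalized intervals, measured in rows. Put

$$T=\Big(\sum_{j=1}^d t_j^{-2}\Big)^{1/2},\qquad U=\max_j \frac1{t_j},\qquad L=\ln T.$$

For large $T$, $N\ge T^3$ and $d\le T^{1-\varepsilon}$, Theorems 9 and 12 give

$$\mathrm{OPT}_2\asymp TL,\qquad UL+T\sqrt L\ \lesssim\ \mathrm{OPT}_1\ \lesssim\ UL+T\sqrt L\,(\ln L)^2,$$

with constants depending only on $\varepsilon$.

For the first measure, then, the budgets combine through a Euclidean norm, and $d$ attributes with budget $t$ cost $\sqrt d$ times as much as one. For the mean width, nearly $\ln(1/t)$ such attributes cost only a constant times as much as one. The saving comes from a few very wide classes, made of unusual rows, which carry the imbalances of many attributes simultaneously. We do not know whether the factor $(\ln L)^2$ can be removed.

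Section 2 sets up the model. Section 3 develops our method, and extends its guarantees to some dependent attributes. Section 4 proves the lower bounds, including one for the fragmentation method. Section 5 concludes.

## 2 Mathematical Preliminaries

### 2.1 Random Tables and Information Loss

**Definition 1 (Random Table).** A *random table* has rows $1,\dots,N$. The quasi identifier of row $i$ is $i$, and its sensitive values $x_{i1},\dots,x_{id}$ are uniform on $[0,1]$, all $Nd$ values being independent.

For a nonempty set $E$ of rows, $\delta_j(E)$ is the earth mover's distance between the distributions of attribute $j$ in $E$ and in the table. As in [2, 10], the $a$th and $b$th smallest values of a column are at ground distance $|a-b|/(N-1)$. Given $\mathbf t\in(0,1]^d$, the set $E$ is *$\mathbf t$-close* if $\delta_j(E)\le t_j$ for all $j$. A partition is $\mathbf t$-close if all its classes are.

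Only ranks enter this definition, so it covers arbitrary continuous marginal distributions.

**Definition 2 (Information Loss).** Let $\operatorname{width}(E)=\max E-\min E$. For $p\in\{1,2\}$, the *loss* of a partition is

$$\operatorname{loss}_p=\Big(\frac1N\sum_E |E|\operatorname{width}(E)^p\Big)^{1/p}.$$

We let $\mathrm{OPT}_p=(\mathbb E\min\operatorname{loss}_p^p)^{1/p}$, where the minimum is over all $\mathbf t$-close partitions.

Except in Section 4.3, we fix $0<\varepsilon\le 1/2$ and assume

$$d\le T^{1-\varepsilon},\qquad N\ge T^3,\qquad T\text{ sufficiently large in terms of }\varepsilon. \tag{1}$$

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\varepsilon$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $T^{-a}$, where any constant $a$ can be prescribed by enlarging the other constants. We intersect only polynomially many, in $T$, such events.

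We use the following case of the convex concentration inequality [4, Theorem 6.10]. Let $\xi$ be a vector of independent uniform signs, $P$ a linear map into a Hilbert space, and $z$ a fixed vector. Then, w.h.p.,

$$\|z+P\xi\|\le\big(\|z\|^2+\|P\|_{\rm HS}^2\big)^{1/2}+C\sqrt L\,\|P\|_{\rm op}, \tag{2}$$

where the last two norms are the Hilbert–Schmidt and operator norms.

### 2.2 The Earth Mover's Distance

For $x\in[0,1]$, let $v(x)$ be the function $u\mapsto \mathbf 1[x\le u]-u$ on $[0,1]$. Unmarked norms of such functions are $L^2$ norms, which dominate their $L^1$ norms. Write $\bar v_j(E)$ for the average of $v(x_{ij})$ over $i\in E$.

**Proposition 3.** *There are random variables $\eta_j$ such that $\big|\delta_j(E)-\|\bar v_j(E)\|_1\big|\le\eta_j$ for all $E$. Moreover, $\mathbb E\eta_j\le 1/T$ and, w.h.p., $\eta_j\le 1/(2T)$.*

*Proof.* The norm $\|\bar v_j(E)\|_1$ is the usual earth mover's distance between the values in $E$ and the uniform distribution. Let $\zeta$ be the supremum norm of $\bar v_j(\{1,\dots,N\})$. Replacing the $a$th smallest value by $(a-1)/(N-1)$ moves it by at most $\zeta+1/N$, and the resulting column is within distance $1/N$ of uniform. Take $\eta_j=\zeta+2/N$, and apply the Dvoretzky–Kiefer–Wolfowitz inequality $\Pr(\zeta>u)\le 2e^{-2Nu^2}$. □

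A dyadic interval $J\subseteq[0,1]$ has *level* $k$ if $|J|=2^{-k}$. Let $h_J$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. The function $e_J(u)=|J|^{-1}\int_0^u h_J$ is supported on $J$, and $\|e_J\|^2\le|J|$. Haar expansion in $x$ gives $v(x)=\sum_J h_J(x)e_J$.

For a power of two $K$, the dyadic intervals of length $1/K$ are the *$K$-bins*. The truncation

$$v^K(x)=\sum_{|J|>1/K}h_J(x)e_J$$

is the average of $v$ over the bin of $x$, and $\|v(x)-v^K(x)\|^2\le 1/K$. We also put $V\phi=\int_0^1\phi(x)v(x)\,dx$, so that $V1=0$ and $Vh_J=|J|e_J$.

**Lemma 4.** *Let $KL\le M\le T^4$, and let $x_1,\dots,x_M$ be independent and uniform. Let $\theta_i\in[0,1]$ be random weights. Suppose that the positions of the points inside their $K$-bins are independent of the bins and the weights. Then, w.h.p.,*

$$\Big\|\sum_i\theta_i\big(v(x_i)-v^K(x_i)\big)\Big\|\lesssim\sqrt{M/K}\,\big(1+\sqrt{L/K}\big).$$

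*Proof.* By Chernoff's bound, w.h.p. each bin has $O(M/K)$ points. Let $K\le 2^k<KM$, and condition on the weights and the first $k$ binary digits of all points. The level-$k$ part of the sum has the form $P\xi$, with $\|P\|_{\rm HS}^2\le M2^{-k}$ and $\|P\|_{\rm op}^2\lesssim 2^{-k}M/K$. Apply (2) and sum over $k$. The remaining levels contribute at most $M/\sqrt{KM}$. □

### 2.3 Riesz Products

The next lemma is the source of the Euclidean norm in our upper bounds.

**Lemma 5.** *Let $g_1,\dots,g_d$ be bounded functions of mean zero on $[0,1]$, and let $\rho^2=\sum_j\|g_j\|_\infty^2$. There is a function $\Phi$ on $[0,1]^d$ whose $j$th marginal is $g_j$ for every $j$, with $|\Phi|\le\sqrt e\,\rho$.*

*Proof.* For $\rho>0$, take $\Phi(x)=\rho\operatorname{Im}\prod_j(1+\mathrm i\,g_j(x_j)/\rho)$. Integrating out a coordinate replaces its factor by 1. The product has modulus at most $\prod_j(1+\|g_j\|_\infty^2/\rho^2)^{1/2}\le\sqrt e$. □

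## 3 Our Method

We cut the table into blocks of consecutive rows. For each attribute separately, we determine what must be exchanged across block boundaries to remove the fluctuations. We then choose fractional sets of rows that carry out all these exchanges at once, and finally round them.

In this section we replace each $t_j$ by $\min(t_j,\sqrt d/T)$, while keeping the original values of $T$ and $U$. This only strengthens the closeness requirement, and it gives

$$T^{1+\varepsilon}\le t_j^{-2}\le U^2,\qquad \sum_j t_j^{-2}\le 2T^2. \tag{3}$$

### 3.1 Exchanges for One Attribute

A function $\phi_s$ will describe the net density of values that cross the $s$th boundary from left to right. It must be bounded, because only a limited number of rows is available.

**Lemma 6.** *Let $B_1,\dots,B_S$ be blocks of $b\ge L$ independent uniform points each, where $S$ is a power of two and $n=Sb\le T^4$. Let $B$ be their union. For $0<A\le b$, let $K$ be the largest power of two not exceeding $\max(1,A^2/(Lb))$.*

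*There are functions $\phi_0,\dots,\phi_S$, determined by the $K$-bins of the points, with $\phi_0=\phi_S=0$. They are constant on $K$-bins, have mean zero, and satisfy $|\phi_s|\le A$. Moreover, w.h.p., for all $s$,*

$$\Big\|\bar v(B_s)-\bar v(B)-\frac1bV(\phi_s-\phi_{s-1})\Big\|\lesssim\frac1A\Big(\sqrt{L\ln(2S)}+L\min\big\{1,(Ln/A^2)^{1/3}\big\}\Big). \tag{4}$$

*Proof.* We have $b/K\ge L$ and $K\ge A^2/(2Lb)$. By Lemma 4, replacing $v$ by $v^K$ changes the left side of (4) by $O((\sqrt L+LK^{-1/2})/A)$, which is within the bound. We therefore work with $v^K$.

For $J$ of level $k<\log_2K$, define

$$W_J(s)=\frac1{|J|}\sum_{x\in B_1\cup\dots\cup B_s}h_J(x),\qquad \omega_k(r)=C_1\sqrt{Lbr2^k}.$$

For a large constant $C_1$, the Chernoff and Hoeffding bounds show that the following hold w.h.p. for all such $J$:

(i) each block has $O(b|J|)$ points in $J$;

(ii) $|W_J(s)-W_J(s')|\le\omega_k(|s-s'|)$ for all $s,s'$.

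If either fails, we set all $\phi_s=0$.

*Construction.* We define functions $\Delta_J(s)$ in order of increasing level, and put $\phi_s=\sum_J\Delta_J(s)h_J$. Let $\phi^J(s)$ be the constant value on $J$ of the terms of lower level than $J$. Call $\sigma_J(s)=A-|\phi^J(s)|$ the *slack*.

A closed dyadic subinterval of $[0,S]$, of integer length $r$, is *admissible* for $J$ if $r=1$, or if $40\,\omega_k(r)\le\sigma_J(s)$ at all its integer points. The maximal admissible intervals, called *pieces*, tile $[0,S]$. Let $\widetilde W_J$ be the linear interpolation of $W_J$ between the endpoints of pieces, and set $\Delta_J=W_J-\widetilde W_J$.

The pieces are determined by the first $k$ digits of the points. Given these digits, the values $h_J(x)$ for $x\in J$ are independent uniform signs. All applications of (2) below are conditional on these digits.

The function $\Delta_J$ vanishes at endpoints of pieces. At an integer $s$ interior to a piece of length $r$, properties (i) and (ii) give

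$$|\Delta_J(s)|\le2\omega_k(r)\le\frac{\sigma_J(s)}{20},\qquad \operatorname{Var}\Delta_J(s)\lesssim\frac{rb}{|J|}\lesssim\frac{\sigma_J(s)^2}{L}. \tag{5}$$

Hence $\sigma_J\ge A(19/20)^k$, and in particular $|\phi_s|\le A$.

Next, $|\widetilde W_J(s)-\widetilde W_J(s')|\le3\omega_k(|s-s'|)$, as one sees by splitting $[s,s']$ at its first and last endpoints of pieces. Summing over the ancestors of $J$ gives

$$|\phi^J(s)-\phi^J(s')|\le 4\sum_{k'<k}\omega_{k'}(|s-s'|)\le10\,\omega_k(|s-s'|).$$

If a piece of length $r$ is not $[0,S]$, then its parent is inadmissible. Thus, at every integer $s$ of the piece,

$$\sigma_J(s)\le50\,\omega_k(2r),\qquad\text{and so}\qquad \frac{b|J|}r\lesssim\frac{Lb^2}{\sigma_J(s)^2}. \tag{6}$$

*The slack is large on average.* Fix $s$, and put

$$\Psi_J=(1-\phi^J(s)/A)^{-2}+(1+\phi^J(s)/A)^{-2},\qquad \Omega_k=\sum_{|J|=2^{-k}}|J|\Psi_J.$$

Then $(A/\sigma_J)^2\le\Psi_J\le2(A/\sigma_J)^2$, so $|J|\Psi_J\le2(0.6)^k$. The two children of $J$ receive the values $\phi^J\pm\Delta_J$. For $|y|\le1/20$, the average of $(1+y)^{-2}$ and $(1-y)^{-2}$ is at most $1+4y^2$. Therefore

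$$\Omega_{k+1}\le\Omega_k+4\sum_{|J|=2^{-k}}|J|\Psi_J\,\Delta_J^2/\sigma_J^2.$$

The last sum has the form $\|P\xi\|^2$, and different intervals $J$ use disjoint sets of signs. By (5), $\|P\|_{\rm HS}^2\lesssim\Omega_k/L$ and $\|P\|_{\rm op}^2\lesssim(0.6)^k/L$. By (2), w.h.p.,

$$\Omega_{k+1}\le(1+C/L)\Omega_k+C(0.6)^k.$$

There are $O(L)$ levels and $\Omega_0=2$, so $\Omega_k\lesssim1$ throughout.

*The error.* The vector in (4), multiplied by $b$, equals $\sum_Jc_Je_J$, where

$$c_J=|J|\big(\widetilde W_J(s)-\widetilde W_J(s-1)-W_J(S)/S\big).$$

If $[0,S]$ is a piece, then $c_J=0$. Otherwise, let $r$ be the length of the piece containing $[s-1,s]$. Then $c_J$ is linear in the signs, and by (i) and (6) its variance is $O(b|J|/r)=O(Lb^2\Psi_J/A^2)$. Let $Y_k$ be the sum of the terms $c_Je_J$ of level less than $k$. By (2), w.h.p.,

$$\|Y_{k+1}\|\le\big(\|Y_k\|^2+CLb^2/A^2\big)^{1/2}+CL(b/A)(0.6)^{k/2}. \tag{7}$$

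Let $k_0\ge0$ be the least integer with $\omega_{k_0}(S)>A/100$. At a level $k<k_0$ we have $|\phi^J|\le2\sum_{k'<k}\omega_{k'}(S)\le A/20$, so $[0,S]$ is admissible. These levels therefore contribute nothing.

Since $2^{k_0}\gtrsim A^2/(Ln)$, only $O(\ln(2S))$ levels remain. Also, $\sum_{k\ge k_0}(0.6)^{k/2}\lesssim2^{-k_0/3}\lesssim\min\{1,(Ln/A^2)^{1/3}\}$. Iterating (7) proves (4). □

### 3.2 Selecting Rows for All Attributes at Once

We next show that a pool of random rows can be weighted to have prescribed marginals. Allowing more uneven weights, through the parameter $G$, lets the same rows serve more attributes.

**Lemma 7.** *Let $K_1,\dots,K_d$ be powers of two, $D=1+\sum_j(K_j-1)$, and $G\ge1$ an integer. Take $m$ independent uniform points $x_i\in[0,1]^d$, where $C_24^GLD\le m\le T^4$ for a large constant $C_2$. Then the following holds w.h.p., simultaneously for all choices of the functions $g_j$.*

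*Suppose each $g_j$ has mean zero and is constant on $K_j$-bins, with $\|g_j\|_\infty\le1/5$ and $\sum_j\|g_j\|_\infty^2\le G/25$. Then there are weights $0\le\theta_i\le2^{G+1}/m$ such that*

$$\sum_{i:\,x_{ij}\in J}\theta_i=\int_J(1+g_j)\qquad\text{for every $j$ and every $K_j$-bin $J$}.$$

*Proof.* Let $\mathcal V$ be the space of functions $f(x)=f_0+\sum_jf_j(x_j)$, where $f_0$ is constant and each $f_j$ has mean zero and is constant on $K_j$-bins. Put $\gamma=2^{-G-2}$. We first show that, w.h.p.,

$$\frac1m\sum_if(x_i)_+\ge\int f_+-\gamma\|f\|_1\qquad\text{for all }f\in\mathcal V. \tag{8}$$

Let $Z$ be the supremum of $|\sum_i(f(x_i)_+-\int f_+)|$ over $f\in\mathcal V$ with $\|f\|_1\le1$. Let $Z'$ be the corresponding supremum of $|\sum_i\xi_if(x_i)|$. Symmetrization and contraction [9, Lemma 6.3 and Theorem 4.12] give $\|Z\|_r\le4\|Z'\|_r$ for every moment order $r\ge1$.

Let $u_j$ take the value $K_j\sum_{x_{ij}\in J}\xi_i-\sum_i\xi_i$ on each $K_j$-bin $J$. It has mean zero, and vanishes if $K_j=1$. If $\Phi$ is given by Lemma 5 for these functions, then

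$$\sum_i\xi_if(x_i)=f_0\sum_i\xi_i+\int f\Phi.$$

Hence $Z'\le|\sum_i\xi_i|+\sqrt e\,(\sum_j\|u_j\|_\infty^2)^{1/2}$.

Take $r$ to be a large constant times $L$. Since $m\ge K_jL$ and there are polynomially many bins, Bernstein's inequality bounds the $L^r$ norm of $\max_j\|u_j\|_\infty/\sqrt{K_j}$ by $O(\sqrt{Lm})$. Thus $\|Z\|_r\lesssim\sqrt{LmD}$, and Markov's inequality yields (8).

Now group the attributes greedily, closing a group as soon as its sum of $\|g_j\|_\infty^2$ exceeds $1/25$. There are at most $G$ groups, each with sum at most $2/25$. For each group, Lemma 5 supplies a function $\Phi$ of its own coordinates, with marginals $2g_j$ and $|\Phi|\le1$. The function

$$R=\tfrac12\Big(1+\prod_{\text{groups}}(1+\Phi)\Big)$$

has marginals $1+g_j$, and $R/2^{G+1}$ takes values in $[\gamma,1-\gamma]$. By (8), every $f\in\mathcal V$ satisfies

$$2^{-G-1}\int Rf\le\int f_+-\gamma\|f\|_1\le\max_{\lambda\in[0,1]^m}\frac1m\sum_i\lambda_if(x_i).$$

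By the separation theorem, a single $\lambda\in[0,1]^m$ satisfies $2^{-G-1}\int Rf=\frac1m\sum_i\lambda_if(x_i)$ for all $f\in\mathcal V$. Take $\theta_i=2^{G+1}\lambda_i/m$. □

### 3.3 Rounding Fractional Classes

In a *fractional partition*, row $i$ has weight $y_{iE}\ge0$ in class $E$, and its weights sum to 1. The *weight* of $E$ is $\sum_iy_{iE}$, and its *$j$th sum* is $\sum_iy_{iE}v(x_{ij})$.

We use Bansal's rounding theorem [3, Theorem 1.2 and Section 3]. From any point of a cube $[0,1]^n$, it runs a martingale that ends at a vertex in expected polynomial time. Coordinates that reach 0 or 1 stay fixed. At a step with $m$ fractional coordinates, one may prescribe up to $m/2$ linear functionals that the step must preserve. The total displacement $X$ satisfies

$$\Pr(\langle a,X\rangle\ge u)\le\exp\Big(-\frac{cu^2}{\|a\|_2^2+u\|a\|_\infty}\Big)\qquad\text{for all $a$ and all }u>0.$$

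**Lemma 8.** *Consider a fractional partition with at most $T^4$ rows and classes, in which each row is shared by at most two classes. Each row can be assigned to one of its classes so that every weight changes by at most 12 and, w.h.p., every $j$th sum changes by $O(t_jT\sqrt L)$ in norm.*

*Proof.* We first strengthen the tail bound. Coordinates with $|a_i|>2\|a\|_2^2/u$ contribute at most $u/2$ to $\langle a,X\rangle$. Applying the bound to the other coordinates gives $\Pr(\langle a,X\rangle\ge u)\le\exp(-cu^2/\|a\|_2^2)$.

By Minkowski's inequality, the $L^r$ norm of $\|PX\|$ is then $O(\sqrt r\|P\|_{\rm HS})$ for every linear map $P$ and every $r\ge2$. Consequently,

$$\mathbb E\exp\big(c\|PX\|^2/\|P\|_{\rm HS}^2\big)\le2. \tag{9}$$

The theorem applies afresh from each intermediate state. By optional stopping and Jensen's inequality, (9) also holds conditionally for the displacement between two stopping times, with $P$ chosen at the first.

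Use one coordinate for each shared row. A class $E$ is in *phase* $r$ while its number $n_E$ of fractional rows lies in $(2^{r-1},2^r]$. Put $\alpha_j=1/(2t_j^2T^2)$, so that $\sum_j\alpha_j\le1$ by (3).

Attribute $j$ is *active* in phase $r$ if $2^r\alpha_j\ge12$. In that case, let $K$ be the largest power of two at most $2^r\alpha_j/12$. During the phase we preserve two things:

- the vector $\sum_iy_{iE}v^K(x_{ij})$, which takes $K-1$ functionals;
- the inner product of the $j$th sum with its total change before the phase began.

We also preserve the weight of $E$ while $n_E\ge12$. This uses at most $n_E/6+n_E/12$ functionals for $E$, and hence at most $m/2$ in all.

Fix $E$ and $j$. The change of the $j$th sum during an active phase is a linear image of the displacement, with squared Hilbert–Schmidt norm at most $2^r/K\le24/\alpha_j$. It is orthogonal to the total earlier change. After the last active phase, fewer than $12/\alpha_j$ rows of $E$ are fractional, so the entire remaining change obeys the same Hilbert–Schmidt bound.

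The squared norm of the total change is therefore at most twice the sum $\Sigma$ of the squared norms of these $O(L)$ changes. By (9), $\mathbb E\exp(c\alpha_j\Sigma)\le2^{O(L)}$. Thus $\Sigma\lesssim L/\alpha_j$ w.h.p. □

### 3.4 Generating Equivalence Classes

The method works in $H$ layers. Let $\Gamma$ be a large constant, on which the implied constants below do not depend until it is fixed. For the loss exponent $p$, we choose

$$\begin{aligned}p=2:&\quad H=1,&&a_0=\Gamma L;\\ p=1:&\quad H=\lfloor\log_2L\rfloor,&&a_q=\Gamma\sqrt{2^qL}\,\min\{H,2^{(H-q)/4}\}.\end{aligned}$$

In both cases, for $0\le q<H$, put

$$\ell_q=2^q-1,\qquad G_q=\lceil2^q/10\rceil,\qquad c_q=8a_q\big(U+T/\sqrt{G_q}\big),\qquad w=\Big\lceil\Gamma\sum_qc_q\Big\rceil.$$

Summing gives

$$w\lesssim\Gamma^2TL\quad(p=2),\qquad w\lesssim\Gamma^2\big(UL+T\sqrt L\,H^2\big)\quad(p=1). \tag{10}$$

Also $c_q\ge\Gamma T\sqrt L$ and $T\le w\le T^{1+\varepsilon/8}$. The procedure is as follows.

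1. **Segments.** Starting with the table, halve any run of at least $2T^3$ consecutive rows, provided that both halves are $\mathbf t$-close. If they are not, output the run as a class. Call the runs that fall below $2T^3$ rows *segments*, and treat each separately.

2. **Blocks.** Cut a segment into $S$ runs of $b$ or $b+1$ rows, where $S$ is a power of two and $w\le b<2w$. The first $b$ rows of each run form a *block*. Put $\ell_H=\log_2S$. A *$q$-block* is a dyadic group of $2^{\ell_q}$ consecutive blocks, and has $b_q=2^{\ell_q}b$ rows. In each block, fix disjoint *pools* $P_q^+,P_q^-$ of $m_q=\lfloor b/2^{q+2}\rfloor$ rows each, for all $q<H$.

3. **Exchanges.** For each $q<H$ and each $j$, apply Lemma 6 to the $q$-blocks inside every $(q+1)$-block, with $A=A_{qj}=a_q/t_j$. Let $K_{qj}$ be the largest power of two not exceeding $\max\{1,2^{\ell_q/2}A_{qj}^2/(Lb_q)\}$.

4. **Bridges.** For each boundary between $q$-blocks inside a $(q+1)$-block, create a *bridge class*. Let $\phi_j$ be the function for attribute $j$ at that boundary. Apply Lemma 7, with parameters $K_{qj}$ and $G_q$, to every pool $P_q^+$ in the left $q$-block, using $g_j=\phi_j/c_q$. Do the same for every pool $P_q^-$ in the right $q$-block, using $g_j=-\phi_j/c_q$. Give each row the weight $c_q2^{-\ell_q}\theta_i$ in the bridge. Choose the weights as a function of the $K_{qj}$-bins only, taking them to be zero if no solution exists.

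5. **Rounding.** What remains of each of the $S$ runs forms a *base class*. Apply Lemma 8. If the result is not $\mathbf t$-close, output the segment as one class instead.

**Theorem 9.** *Under (1), the procedure always returns a $\mathbf t$-close partition. With $p=2$, it achieves $(\mathbb E\operatorname{loss}_2^2)^{1/2}\lesssim TL$. With $p=1$, it achieves $\mathbb E\operatorname{loss}_1\lesssim UL+T\sqrt L(\ln L)^2$.*

*Proof.* Closeness is ensured by the tests in Steps 1 and 5. By the Dvoretzky–Kiefer–Wolfowitz inequality, a fixed run of $m\ge2T^3$ rows has a half that is not close with probability at most $8d\,e^{-m/(5T^2)}$. The classes output in Step 1 therefore contribute $o(1)$ to $\mathbb E\operatorname{loss}_p^p$.

The positions of the possible segments are deterministic. We fix one and show that Step 5 succeeds w.h.p. A failure costs only $O(T^{3p})$ per row, so failures also contribute $o(1)$.

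*The exchange errors are small.* For layer $q$, the right side of (4) is at most a constant times

$$\mathcal E_{qj}=\frac{t_j}{a_q}\Big(\sqrt{L\ell_{q+1}}+L\min\big\{1,(Lb_{q+1}/A_{qj}^2)^{1/3}\big\}\Big).$$

We claim that

$$\sum_q\mathcal E_{qj}\lesssim t_j/\Gamma. \tag{11}$$

For $p=2$, this follows from $\ell_H\asymp L$. For $p=1$, we have $\ell_{q+1}\lesssim2^q$. If $\ell_{q+1}\le\varepsilon L/2$, then (3) gives $Lb_{q+1}/A_{qj}^2\le2LT^{-3\varepsilon/8}$, so the second term in the parentheses is at most 1. Otherwise, that term is at most $L\lesssim\sqrt{L\ell_{q+1}}$. Hence $\mathcal E_{qj}\lesssim t_j\sqrt{2^qL}/a_q$, and (11) follows.

*The bridges exist.* Drop the subscript $q$ from $\ell_q$ and $G_q$. The functions $g_j$ meet the conditions of Lemma 7, since $A_{qj}\le c_q/8$ and $\sum_jA_{qj}^2\le Gc_q^2/25$. Moreover,

$$D\le1+\frac{2^{-\ell/2}Gc_q^2}{Lb},\qquad 4^G\lesssim2^{\ell/5}\le T^{1/10},\qquad G\le2^q=\ell+1.$$

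Thus

$$\frac{4^GLD}{m_q}\lesssim T^{-1/2}+(\ell+1)^22^{-3\ell/10}\,\frac{c_q^2}{b^2}\lesssim\Gamma^{-2},$$

and Lemma 7 applies when $\Gamma$ is large.

One side of a bridge draws on $M=2^\ell m_q\asymp2^{-q}b_q$ rows. Each gets weight at most $c_q2^{G+1}/M\lesssim2^{q+G-\ell}/\Gamma$, which is less than 1. Each pool feeds at most one bridge. We therefore have a fractional partition to which Lemma 8 applies.

*The sums are small.* Fix $j$, and write $K=K_{qj}$. With $v^K$ in place of $v$, a pool $P_q^\pm$ contributes exactly

$$c_q2^{-\ell}V(1\pm\phi_j/c_q)=\pm\frac b{b_q}V\phi_j \tag{12}$$

to the $j$th sum of its bridge.

The weights depend only on bins, and $m_q\ge KL$, so Lemma 4 bounds the effect of restoring $v$. Since $MK\gtrsim2^{\ell/2-q}A_{qj}^2/L$, this effect is at most a constant times

$$\frac{c_q2^G}{\sqrt{MK}}\big(1+\sqrt{L/K}\big)\lesssim c_q\,2^{G+q/2-\ell/4}\,\frac{\sqrt L+LK^{-1/2}}{A_{qj}}\lesssim c_q\mathcal E_{qj}. \tag{13}$$

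This bound holds both for a whole side of a bridge and for a single pool.

In a bridge, the contributions (12) from the two sides cancel. Its weight is $2c_q$, and its $j$th sum has norm $O(c_qt_j/\Gamma)$.

Now consider the base class of a block $B^{(0)}$, and let $B^{(q)}$ be the $q$-block containing it. Write $\phi_q^{\rm right}$ and $\phi_q^{\rm left}$ for the functions of layer $q$ and attribute $j$ at the two ends of $B^{(q)}$. By (12) and telescoping, the $j$th sum is

$$b\,\bar v_j(B^{(H)})+b\sum_{q<H}\Big(\bar v_j(B^{(q)})-\bar v_j(B^{(q+1)})-\frac1{b_q}V\big(\phi_q^{\rm right}-\phi_q^{\rm left}\big)\Big),$$

apart from the errors (13) and at most one extra row. Lemma 4 with $K=1$ gives $\|\bar v_j(B^{(H)})\|\lesssim\sqrt{L/T^3}$. By (4) and (11), the $j$th sum therefore has norm $O(bt_j/\Gamma)$. The weight of the class is at least $b-2\sum_qc_q\ge b/2$.

*Rounding and loss.* Every class has weight at least $\Gamma T\sqrt L$. After Lemma 8, every class $E$ thus satisfies $\|\bar v_j(E)\|\lesssim t_j/\Gamma$. Fix $\Gamma$ so that this is at most $t_j/2$. Proposition 3 then gives $\delta_j(E)\le t_j$.

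For $p=2$, every class has width at most $2(b+1)$. For $p=1$, the base classes contribute at most $b$ to the mean width. In layer $q$ there is at most one bridge per $b_q$ rows, and it has size at most $3c_q$ and width at most $4b_q$. These bridges contribute at most $12c_q$. In both cases the loss is $O(w)$, and (10) completes the proof. □

### 3.5 Complexity and Dependent Attributes

Step 3 is an explicit computation, Step 4 solves linear programs, and Step 5 runs Bansal's algorithm. The expected running time is therefore polynomial in $N$ and $d$. The marginal distributions need not be known, since each column can be replaced by a fresh uniform sample arranged in the same rank order.

The upper bounds also survive some dependence among the sensitive attributes.

**Proposition 10.** *Assume (1). Suppose the sensitive vectors of the rows are independent, with a common density on $[0,1]^d$ that has uniform marginals and is everywhere at least $\rho>0$. Then the bounds of Theorem 9 hold for $\mathrm{OPT}_2$ and $\mathrm{OPT}_1$, with the constants and the threshold for $T$ also depending on $\rho$.*

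*Proof.* Write the distribution as a mixture in which the uniform distribution has weight $\rho$, and mark the rows drawn from that component. The other component also has uniform marginals. Given the marks, each column therefore still consists of independent uniform values.

W.h.p., each block has at least $\rho b/2$ marked rows. Choose the pools among them, with $m_q=\lfloor\rho b/2^{q+3}\rfloor$, and enlarge $\Gamma$. The proof of Theorem 9 used independence between attributes only for rows in the pools, so it applies as before. □

## 4 Lower Bounds

In this section the $t_j$ are the original budgets.

### 4.1 Test Functions

Let $\mathcal A$ be the set of attributes with $t_j^{-2}\ge T^2/(2d)$. It contains an attribute with the smallest budget, and $\sum_{j\in\mathcal A}t_j^{-2}\ge T^2/2$. Put $\ell=\lfloor(\varepsilon/2)\log_4T\rfloor$. For $j\in\mathcal A$, let $\kappa_j$ be the largest power of four at most $c_0\ell/t_j^2$, where $c_0>0$ is a small constant chosen later.

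**Lemma 11.** *For each $j\in\mathcal A$ there is a function $f_j(y,x)$ on $[0,N]\times[0,1]$, determined by column $j$, with the following properties. The implied constants do not depend on $c_0$.*

*(a) $\int_0^1f_j(y,x)\,dx=0$ for all $y$, and $|f_j|$, $|\partial_xf_j|$ and $\kappa_j|\partial_yf_j|$ are all $O(1)$.*

*(b) $\frac1N\sum_i\mathbb Ef_j(i,x_{ij})\gtrsim t_j/\sqrt{c_0}$.*

*(c) $\kappa_j\big|\mathbb E[f_j(y+1,x_{ij})-f_j(y,x_{ij})]\big|\le4^\ell t_j$ for all rows $i$ and integers $0\le y<N$.*

*Proof.* Drop the subscript $j$. For large $T$, we have $\kappa16^{-\ell}\ge T$ and $\kappa\le N/2$.

For $0\le k<\ell$, tile $(0,\kappa\lfloor N/\kappa\rfloor]\times[0,1]$ by rectangles $Q=I\times J$ of *generation* $k$, with $|I|=\kappa4^{-k}$ and $|J|=4^{-k}$. Let $\psi_Q$ be the copy on $Q$ of the function $\sin^2(\pi y)\sin^3(2\pi x)$ on the unit square, extended by zero. Thus $h_J(x)\psi_Q(y,x)=|\psi_Q(y,x)|$.

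Write $\nabla=(\kappa\partial_y,\partial_x)$, and define

$$f=\ell^{-1/2}\sum_Q\tau_Qs_Q|J|\psi_Q,\qquad s_Q=\operatorname{sign}\sum_{i\in I}h_J(x_i),$$

with $\operatorname{sign}0=0$. Here $\tau_Q=1$ if the sum of the terms of earlier generations has gradient of length at most $C_3$ at the centre of $Q$. Otherwise $\tau_Q=0$. The constant $C_3$ is chosen below.

Each term has gradient $O(\ell^{-1/2})$. The gradient of a term of generation $k'<k$ varies by $O(\ell^{-1/2}4^{k'-k})$ over a rectangle of generation $k$. At any point, consider the last rectangle containing it with $\tau_Q=1$. This shows that $|\nabla f|\le C_3+O(\ell^{-1/2})$. The other parts of (a) are immediate.

Fix a row $i$. Let $\mathcal F_k$ be generated by $x_i$ and the first $2k$ binary digits of the other values. For $Q$ of generation $k$, the variable $\tau_Q$ is $\mathcal F_k$-measurable, and $s_Q$ is $\mathcal F_{k+1}$-measurable.

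Suppose $x_i\in J$, and let $n_Q$ count the rows $i'\in I$ with $x_{i'}\in J$. If $i\notin I$, then $\mathbb E[s_Q\mid\mathcal F_k]=0$. If $i\in I$, then

$$\mathbb E[s_Q\mid\mathcal F_k]=h_J(x_i)\pi_Q,\qquad \pi_Q\asymp n_Q^{-1/2},$$

where $\pi_Q$ is the probability that a sum of $n_Q-1$ independent signs equals 0 or 1. In this case $n_Q-1$ is binomial given $x_i$, and $\mathbb E[1/n_Q\mid x_i]\le1/(|I||J|)$. Hence

$$\mathbb E[\pi_Q\mid x_i]\lesssim4^k/\sqrt\kappa. \tag{14}$$

Summing (14) over generations bounds the left side of (c) by $O(4^\ell/\sqrt{\ell\kappa})$. This is at most $4^\ell t$ for large $T$.

For (b), condition on $x_i$, and let $Q$ be the rectangle of generation $k$ containing $(i,x_i)$. The gradient tested in the definition of $\tau_Q$ is a martingale plus a drift. The martingale has at most $\ell$ increments of size $O(\ell^{-1/2})$. By (14), the drift has expected length $O(1)$. These bounds do not depend on $C_3$, so we can choose $C_3$ to make $\tau_Q=1$ with probability at least $3/4$.

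By Markov's inequality, $n_Q\le8|I||J|$ with probability at least $3/4$ as well. Therefore $\mathbb E[\tau_Q\pi_Q\mid x_i]\gtrsim4^k/\sqrt\kappa$. Generation $k$ thus contributes at least $c(\ell\kappa)^{-1/2}\mathbb E|\psi_Q(i,x_i)|$ to $\mathbb Ef(i,x_i)$. Averaging over $i$ and summing over $k$ gives at least $c\sqrt{\ell/\kappa}\ge ct/\sqrt{c_0}$. □

### 4.2 The Loss of Any Close Partition

**Theorem 12.** *Under (1), $\mathrm{OPT}_2\gtrsim TL$ and $\mathrm{OPT}_1\gtrsim UL+T\sqrt L$.*

*Proof.* Take an optimal partition for the exponent under consideration. Choose one row in each class, and let $y(i)$ be the row chosen in the class of $i$. For coefficients $0\le\beta_j\le1$, put

$$F(y,x)=\sum_{j\in\mathcal A}\beta_j\kappa_jf_j(y,x_j),\qquad \Sigma=\frac1N\sum_i\big(F(i,x_i)-F(y(i),x_i)\big).$$

By Lemma 11(a), integration by parts and Proposition 3, every class $E$ and every $y$ satisfy

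$$\Big|\sum_{i\in E}f_j(y,x_{ij})\Big|\lesssim|E|\,\|\bar v_j(E)\|_1\le|E|(t_j+\eta_j).$$

Since $\mathbb E\eta_j\le t_j$, Lemma 11(b) lets us fix $c_0$ so small that

$$\mathbb E\Sigma\gtrsim\sum_{j\in\mathcal A}\beta_j\kappa_jt_j\gtrsim L\sum_{j\in\mathcal A}\beta_j/t_j. \tag{15}$$

First let $\beta_j=1$ for one attribute with the smallest budget, and $\beta_j=0$ for the others. Then $\Sigma\lesssim\operatorname{loss}_1$ by Lemma 11(a). Hence $\mathrm{OPT}_1\gtrsim UL$.

Next let $\beta_j=1/(t_jT)$. Then $\sum_j\beta_j^2\le1$, and (15) gives $\mathbb E\Sigma\gtrsim TL$. The increment

$$Z_{iy}=F(y+1,x_i)-F(y,x_i)$$

is a sum of independent terms, one for each attribute, of sizes $O(\beta_j)$. By Lemma 11(c), its mean has absolute value at most $4^\ell d/T\le1$. Hoeffding's inequality gives

$$\Pr(|Z_{iy}|>1+u)\le2e^{-cu^2}. \tag{16}$$

*The case $p=1$.* Call row $i$ *bad* if $|Z_{iy}|>C\sqrt L$ for some $y$ with $|y-i|\le T^3$. For large $C$, this has probability at most $T^{-3}$. Also, $|F|\lesssim\sum_j\kappa_j\lesssim LT^2$, so $|F|\le T^3/2$.

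A bad row therefore contributes at most $T^3$ to $N\Sigma$. Any other row contributes at most $C\sqrt L\,|i-y(i)|$, where we use the bound on $|F|$ if $|i-y(i)|>T^3$. It follows that $TL\lesssim\sqrt L\,\mathrm{OPT}_1+1$, as required.

*The case $p=2$.* Put $w=\mathrm{OPT}_2$, which is at least 1 by the previous case. Define

$$D_i=\max\{w,|i-y(i)|\},\qquad Y_i^3=\sum_y\frac{w\,|Z_{iy}|^3}{\max\{w,|y-i|\}^2}.$$

The coefficients of $|Z_{iy}|^3$ have bounded sum, so $\mathbb EY_i^3\lesssim1$ by (16). At most $D_i$ increments lie between $i$ and $y(i)$. Hölder's inequality gives

$$|F(i,x_i)-F(y(i),x_i)|\le D_i^{2/3}(D_i^2/w)^{1/3}Y_i=w^{-1/3}D_i^{4/3}Y_i.$$

We have $\frac1N\sum_i\mathbb ED_i^2\le2w^2$. A second application of Hölder's inequality therefore yields $\mathbb E\Sigma\lesssim w^{-1/3}(w^2)^{2/3}=w$. Hence $w\gtrsim TL$. □

The proof uses only the distances $|i-y(i)|$, and $y(i)$ could be any integer in $[1,N]$ that is constant on each class. The same bounds thus hold when a class is replaced by its mean rank, as in microaggregation [14].

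The bound $\mathrm{OPT}_1\gtrsim UL$ uses only one column. For fixed $d$ and $\rho$, both optima in Proposition 10 are therefore $\Theta(U\ln U)$.

For equal budgets, Theorems 9 and 12 separate the two measures of loss.

**Corollary 13.** *Assume (1), with $t_j=t$ for all $j$. Then $\mathrm{OPT}_2\asymp\sqrt d\,\ln(1/t)/t$. If also $d\le\ln(1/t)/(\ln\ln(1/t))^4$, then $\mathrm{OPT}_1\asymp\ln(1/t)/t$. The latter estimate fails when $d/\ln(1/t)\to\infty$.*

### 4.3 The Cost of Conforming to a Fragmentation

A fragmentation partitions the space of sensitive values into boxes. For a fragment $F$, let $\mu_F$ be its fraction of the rows. If it spans $k$ values of attribute $j$, put $\lambda_{Fj}=(k-1)/(N-1)$. A class *conforms* if exactly a fraction $\mu_F$ of its rows lies in each fragment $F$.

In the aggregate bounds of [2], a fragment spanning at least two values of an attribute is charged at least $\mu_F/2$ for that attribute. This is because the two extreme vertices of its simplex are at distance $\mu_F$ from each other. Every fragmentation accepted there thus satisfies

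$$\sum_F\mu_F\lambda_{Fj}\le2t_j\qquad\text{for all }j. \tag{17}$$

**Proposition 14.** *Fix $d$ and budgets with $\Pi=\prod_j(4t_j)\le1/4$. In a random table, choose a fragmentation satisfying (17) without reference to the quasi identifier. For all sufficiently large $N$, the least $\operatorname{loss}_1$ of a partition into conforming classes has expectation at least $c\sqrt{N/\Pi}$, where $c>0$ is absolute.*

*Proof.* By (17) and Markov's inequality, fragments of total mass at least $1/2$ have $\sum_j\lambda_{Fj}/t_j\le4d$. By the inequality of arithmetic and geometric means, they have $\prod_j\lambda_{Fj}\le\Pi$. The Glivenko–Cantelli theorem for boxes shows that, with probability tending to 1, all of them have $\mu_F\le2\Pi\le1/2$.

Condition on an unordered set of sensitive vectors for which this holds. The order of the rows is then uniformly random. Let $X_F(y)$ count the first $y$ rows that lie in $F$. A conforming class contained in the first $y$ rows contributes nothing to $X_F(y)-y\mu_F$. Therefore

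$$\sum_F|X_F(y)-y\mu_F|\le2\sum_{E:\ \min E\le y<\max E}|E|.$$

Summed over $y$, the right side equals $2N\operatorname{loss}_1$.

Let $N/4\le y\le3N/4$, and let $F$ be a nonempty fragment with $\mu_F\le2\Pi$. The hypergeometric variable $X_F(y)$ has variance of order $N\mu_F\ge1$, and fourth central moment $O((N\mu_F)^2)$. Hence

$$\mathbb E|X_F(y)-y\mu_F|\gtrsim\sqrt{N\mu_F}\ge\mu_F\sqrt{N/(2\Pi)}.$$

Summing over these fragments and these values of $y$ proves the claim. □

## 5 Conclusions

We studied how separate privacy budgets combine in the information loss of $t$-closeness. For random tables with one quasi identifier and independent continuous attributes, under (1), the optimal root-mean-square width is $\Theta(T\ln T)$. The optimal mean width has order $U\ln T+T\sqrt{\ln T}$, up to a factor $(\ln\ln T)^2$ on the second term.

Neither quantity grows with the table. Exact conformance to a fragmentation forces growth at least like $\sqrt N$, because it passes every fluctuation on to the quasi identifier. Our method lets the classes absorb some of the fluctuation at each scale.

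Several questions remain. We did not close the doubly logarithmic gap for the mean width, and we made no attempt to obtain practical constants. It would also be useful to treat several quasi identifiers, and to decide whether the upper bounds hold under arbitrary dependence among the sensitive attributes.
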